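\documentclass[a4paper]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cb}{C_{\mathrm b}^\infty}
\newcommand{\Cp}{C_{\mathrm p}^\infty}
\newcommand{\Cc}{C_{\mathrm c}^\infty}
\newcommand{\opi}{\overline{\pi}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand*\dd{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title[Convergence and divergence of the deep splitting filter]{Convergence and divergence of the deep splitting filter: general auxiliary drifts and unbounded coefficients}
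\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The deep splitting filter of B{\aa}gmark, Andersson, Larsson and Rydin is known to converge with order one if the coefficients are bounded, a parabolic H\"ormander condition holds, and the auxiliary drift is one particular function $b^*$. We prove order one, and an error expansion to every order, without the H\"ormander condition, for unbounded coefficients including superlinear dissipative drifts, and for all auxiliary drifts that differ from $b^*$ by a bounded smooth field dominated by the noise. Extrapolation then approximates the normalized filter to any order. When the noise is uniformly nondegenerate on a fixed subspace and takes its values there, which covers all additive noise, the domination condition is necessary and sufficient. If it fails, the error grows faster than every power of the number of steps, along a subsequence, for some smooth initial density. In particular, the drift of the original deep splitting method can give a divergent scheme under the H\"ormander condition.
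\end{abstract}

\maketitle

\section{Introduction}
The conditional density of a diffusion observed at discrete times solves a Fokker--Planck equation between the observations and is multiplied by a likelihood at each of them. Grid methods for this equation are limited to a few dimensions. The deep splitting method \cite{Beck} avoids grids by turning each time step into a regression along simulated paths of an auxiliary diffusion.

B{\aa}gmark, Andersson, Larsson and Rydin \cite{BALR} built an online filter on this method and allowed the drift $b$ of the auxiliary diffusion to be chosen freely. Their main result, \cite[Theorem~2.1]{BALR}, is convergence of order one in the supremum norm. It assumes bounded coefficients, a parabolic H\"ormander condition, and that $b$ is the drift $b^*$ which removes the gradient from the regression targets. This is the drift of the reverse diffusion of \cite{MSS}. The theorem does not cover the original choice $b=\mu$, where $\mu$ is the drift of the state, and it excludes even the Ornstein--Uhlenbeck process. On the basis of an experiment with a bistable drift, the authors suggest that order $\frac12$ might hold under weaker assumptions.

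Later work has left these questions open. The benchmarks in \cite{BR} use $b=\mu$ for Ornstein--Uhlenbeck, bistable and Lorenz-96 models, outside the available theory. For a related filter based on backward SDEs, \cite{BAL} proves an a posteriori bound with a discretization term of order $\frac12$ when $b=b^*$, and remarks that ellipticity would permit other drifts. The extension to switching diffusions in \cite{Kikuchi} uses $b^*$ and controls errors on a bounded domain. For semilinear equations, deep splitting is analyzed in \cite{FK,GPW,NSW}. The closest of these is the mean square analysis in \cite{GPW}. There the gradient enters only through $\sigma^\top\nabla u$, and the scheme is modified by evaluating $\sigma$ at the start of the step.

\subsection{Problem formulation}
The state solves $\dd S_t=\mu(S_t)\dd t+\sigma(S_t)\dd B_t$ in $\R^d$, where $B$ is a Brownian motion and $S_0$ has density $q_0$. At the times $t_k=kT/K$, $k=0,\dots,K$, we receive conditionally independent observations $O_k\in\R^{d'}$ with densities $L(\cdot,S_{t_k})$. Put $a=\sigma\sigma^\top$. For data $y\in\Y=\R^{d'\times(K+1)}$ the unnormalized filter is defined by
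\begin{equation}\label{eq:filter}
\partial_tp_k=A^*p_k\ \text{ on }[t_k,t_{k+1}],\qquad p_0(0)=L(y_0)q_0,\qquad p_k(t_k)=L(y_k)p_{k-1}(t_k),
\end{equation}
where $L(y_k)=L(y_k,\cdot)$ and $A^*\phi=\frac12\sum_{i,j}\partial_i\partial_j(a_{ij}\phi)-\Div(\mu\phi)$. For an auxiliary drift $b$ let $A_b\phi=\frac12\tr(a\D^2\phi)+\jb{b,\nabla\phi}$, and define
\[
b_i^*=-\mu_i+\sum_j\partial_ja_{ij},\qquad f=\frac12\sum_{i,j}\partial_i\partial_ja_{ij}-\Div\mu,\qquad v=b^*-b.
\]
Then $A^*=A_b+F_b$ with $F_b\phi=\jb{v,\nabla\phi}+f\phi$. With $N$ steps of length $\tau=T/(KN)$ between observations, $G_b=I+\tau F_b$, and a Brownian motion $W$, one step of the scheme is
\[
(Q_\tau\phi)(x)=\E\big[(G_b\phi)(x+\tau b(x)+\sigma(x)W_\tau)\big].
\]
The approximation of $p_k$ at $t_{k,n}=t_k+n\tau$ is
\begin{equation}\label{eq:scheme}
\opi_{k,n+1}=Q_\tau\opi_{k,n},\qquad \opi_{0,0}=L(y_0)q_0,\qquad \opi_{k,0}=L(y_k)\opi_{k-1,N}.
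\end{equation}
These are the conditional expectations that the regressions in \cite{BALR} are designed to compute. Like \cite[Theorem~2.1]{BALR}, our results concern \eqref{eq:scheme} with $K$ and $d$ fixed. They do not address sampling or network errors.

Our first contribution is Theorem~\ref{thm:main}, which contains \cite[Theorem~2.1]{BALR}. It removes the H\"ormander condition, admits unbounded coefficients and drifts $b\ne b^*$, and expands the error in powers of $\tau$. It covers the bistable and Lorenz-96 models without taming, although the explicit Euler method for SDEs with superlinear drift can diverge \cite{HJK}. Our second contribution is a converse, Theorem~\ref{thm:div}. For noise of constant range the two theorems determine exactly which bounded smooth $v$ give a convergent scheme. For bounded coefficients and arbitrary noise we show that the worst-case order for the Fokker--Planck equation is never strictly between zero and one.

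Several classical ideas enter the proofs. The expansion follows Strang \cite{Strang} and Talay and Tubaro \cite{TT}. Gaussian integration by parts, with a gradient coefficient dominated by the diffusion, is used for a different scheme in \cite{FTW}. The derivative estimates adapt Oleinik's method \cite[Section~3.2]{SV}, and instability is converted into divergence as in the Lax--Richtmyer theorem \cite{LR}.

Section~\ref{sec:results} gives the setting, the regularity of the exact filter, and the main results. The theorems are proved in Section~\ref{sec:proofs}. Section~\ref{sec:examples} treats concrete models and two counterexamples.

\section{The deep splitting filter and main results}\label{sec:results}

\subsection{Notation}
We write $\jb{x,z}$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\jb{x}=(1+\|x\|^2)^{1/2}$. The columns of $\sigma$ are $\sigma_1,\dots,\sigma_d$. A smooth function belongs to $\Cb$ if it is bounded together with all its derivatives, and to $\Cp$ if it and all its derivatives grow at most polynomially. A family is bounded in one of these spaces if the defining bounds hold uniformly over the family. The indices in \eqref{eq:scheme} range over $\mathcal I_{K,N}=(\{0,\dots,K-1\}\times\{0,\dots,N\})\cup\{(K,0)\}$. Constants $c,C>0$ may change between lines and do not depend on $N$, $x$ or $y$.

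\subsection{Setting}\label{sec:setting}
We assume one of the following conditions. Each comes with a function $U$ and an exponent $r$.
\begin{enumerate}[(i)]
\item \emph{Bounded coefficients.} $\mu,\sigma\in\Cb$. We put $U=0$ and $r=0$.
\item \emph{Lipschitz coefficients.} $\mu,\sigma\in\Cp$, and $\D\mu$, $\D\sigma$, $\D^2a$ are bounded. We put $U(x)=\log\jb{x}$ and $r=0$.
\item \emph{Dissipative drift.} $\mu\in\Cp$, $\sigma\in\Cb$, and for some $r>0$,
\[
\|\D\mu(x)\|\le C\jb{x}^r,\qquad \jb{x,\mu(x)}\le C-c\jb{x}^{r+1}.
\]
We put $U(x)=\jb{x}$.
\end{enumerate}
No nondegeneracy is assumed. The conditions on $\sigma$ in (ii) hold if $\sigma$ is affine or belongs to $\Cb$. Let $\rho=e^U$, $\Lambda(x)=\jb{x}^r$, and
\[
\|\phi\|_{\infty,M}=\sup_x\rho(x)^M|\phi(x)|,\qquad \|\phi\|_{\cD,m}=\max_{|\alpha|\le m}\|\partial^\alpha\phi\|_{\infty,m}.
\]
Let $\cD$ be the Fr\'echet space of smooth functions for which all $\|\phi\|_{\cD,m}$ are finite. It is $\Cb$ in case (i) and the Schwartz space in case (ii), and it always contains the Gaussian densities. Let $\cM=\Cb$ in case (i) and $\cM=\Cp$ otherwise. Multiplication by an element of $\cM$ is continuous on $\cD$.

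We assume that $q_0\in\cD$, that $b\in\cM$, and that $\{L(y):y\in\R^{d'}\}$ is bounded in $\cM$. If $\sigma$ is unbounded, we also assume that $L$ is bounded. The normalization of $q_0$ and $L$ is used only in Corollary~\ref{cor:normalized}. Since $Q_\tau$ maps $\Cp$ into itself, \eqref{eq:scheme} is well defined. In all three cases,
\begin{equation}\label{eq:structure}
\begin{gathered}
\|\D b^*\|+|f|\le C\Lambda,\qquad \jb{b^*,\nabla U}\ge c\Lambda-C,\\
\|\D\sigma\|+\|\D^2a\|+\|\sigma^\top\nabla U\|+\|\sigma^\top(\D^2U)\sigma\|\le C.
\end{gathered}
\end{equation}

\subsection{The exact filter and convergence of its approximations}
We begin with the regularity of the prediction step.

\begin{proposition}\label{prop:reg}
For $\phi\in\cD$ and $\psi\in C^\infty([0,T];\cD)$, the problem $\partial_tu=A^*u+\psi$, $u(0)=\phi$, has a unique solution $u\in C^\infty([0,T];\cD)$. The solution depends continuously on $(\phi,\psi)$, and it is nonnegative if $\phi\ge0$ and $\psi=0$.
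\end{proposition}

\begin{proof}
Let $\psi=0$ first. The diffusion with drift $b^*$ may explode, so we truncate. For $\epsilon\in(0,1]$ put $\chi_\epsilon=(1+\epsilon\Lambda)^{-1}$ and $(b_\epsilon,f_\epsilon,\Lambda_\epsilon)=\chi_\epsilon\cdot(b^*,f,\Lambda)$. We have $\|\nabla\chi_\epsilon\|\le r\chi_\epsilon/\jb{x}$ and $\|b^*\|\le C\jb{x}\Lambda$. Hence \eqref{eq:structure} holds for $(b_\epsilon,f_\epsilon,\Lambda_\epsilon)$ with constants independent of $\epsilon$. The families $b_\epsilon$ and $f_\epsilon$ are bounded in $\cM$, and $\frac12\le\Lambda_\epsilon\le\epsilon^{-1}$.

For Lipschitz coefficients in $\Cp$, a bounded potential in $\Cp$ and an initial value in $\Cp$, the Feynman--Kac formula defines a classical solution whose spatial derivatives all grow at most polynomially, uniformly on $[0,T]$; see \cite[Sections~2.8 and~2.9]{Krylov}. Let $u_\epsilon$ be this solution of $\partial_tu_\epsilon=(A_{b_\epsilon}+f_\epsilon)u_\epsilon$, $u_\epsilon(0)=\phi$. The function $w_j=\|\D^ju_\epsilon\|^2$ satisfies
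\[
(\partial_t-A_{b_\epsilon})w_j=-\|\sigma^\top\nabla\D^ju_\epsilon\|^2+2\big\langle\D^ju_\epsilon,[\D^j,A_{b_\epsilon}]u_\epsilon+\D^j(f_\epsilon u_\epsilon)\big\rangle.
\]
The terms of order $j+1$ in the commutator have the form
\[
\frac12\sum_{p,q}(\partial_la_{pq})\partial_p\partial_q\partial^\beta u_\epsilon=\sum_{p,i}(\partial_l\sigma_{pi})(\sigma^\top\nabla\partial_p\partial^\beta u_\epsilon)_i,\qquad|\beta|=j-1.
\]
By Young's inequality their contribution is absorbed by the negative term, at the cost of $Cw_j$. The terms of order $j$ have coefficients bounded by $C\Lambda_\epsilon$, and the remaining coefficients are bounded in $\cM$. Thus
\begin{equation}\label{eq:bernstein}
(\partial_t-A_{b_\epsilon}-C_j\Lambda_\epsilon)w_j\le C_j\rho^{m_j}\sum_{i<j}w_i.
\end{equation}
On the other hand, \eqref{eq:structure} gives
\begin{equation}\label{eq:lyap}
A_{b_\epsilon}\rho^{-M}\le(C_M-cM\Lambda_\epsilon)\rho^{-M},\qquad M\ge0.
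\end{equation}

We claim that for all $j,M$ there are $C,m$, independent of $\epsilon$, with $w_j\le C\|\phi\|_{\cD,m}^2\rho^{-M}$. We use induction on $j$, and may assume $cM\ge C_j$. By the induction hypothesis, both $w_j(0)$ and the right side of \eqref{eq:bernstein} are at most $\kappa\rho^{-M}$, where $\kappa=C\|\phi\|_{\cD,m}^2$ for suitable $C,m$. By \eqref{eq:lyap}, $\kappa e^{(C_M+1)t}\rho^{-M}$ is a supersolution of \eqref{eq:bernstein}. It dominates $w_j$ by It\^o's formula, since $\Lambda_\epsilon$ is bounded and all functions involved grow at most polynomially. This proves the claim.

Consequently each $\partial_t^lu_\epsilon=(A_{b_\epsilon}+f_\epsilon)^lu_\epsilon$ is bounded in $\cD$, uniformly in $t$ and $\epsilon$. By the Arzel\`a--Ascoli theorem, $u_\epsilon$ converges locally uniformly with all derivatives along a sequence $\epsilon\to0$. The limit solves the equation and obeys the same bounds, so it belongs to $C^\infty([0,T];\cD)$. It is nonnegative if $\phi$ is.

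In case (i), uniqueness follows from It\^o's formula. In the other cases, $A^*\rho^{-M}\le C_M\rho^{-M}$ for large $M$. If $u$ is a solution with zero data and $\delta>0$, then $\pm u-\delta e^{(C_M+1)t}\rho^{-M}$ is a strict subsolution that is negative at $t=0$ and outside a compact set. It cannot have a first zero, and $\delta\to0$ gives $u=0$.

The solution operators $e^{tA^*}$, $t\le T$, are therefore well defined and equicontinuous on $\cD$, with smooth orbits. For general $\psi$, take $u(t)=e^{tA^*}\phi+\int_0^te^{(t-s)A^*}\psi(s)\dd s$.
\end{proof}

It follows that \eqref{eq:filter} has a unique solution with $p_k\in C^\infty([t_k,t_{k+1}];\cD)$ for $k<K$, and that $p_k$ is bounded in this space uniformly in $y$.

We call $b$ \emph{admissible} if $v=b^*-b$ belongs to $\Cb$ and there is $\Theta\ge0$ such that
\begin{equation}\label{eq:adm}
|\jb{v(z),\xi}|\le\Theta\|\sigma(x)^\top\xi\|,\qquad x,z,\xi\in\R^d.
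\end{equation}
The drift $b^*$ is always admissible. If $a$ is uniformly elliptic, then \eqref{eq:adm} holds for every bounded $v$. Our first main result is the following.

\begin{theorem}\label{thm:main}
Let $b$ be admissible. There are functions $e_k^{(j)}(t,\cdot,y_{0:k})$, $j\ge1$, independent of $N$ and bounded in $\cD$ uniformly in $t$ and $y$, with the following property. Let $J\ge1$ and $M\ge0$, with $M=0$ if $\sigma$ is unbounded. Then there are $C,\tau_0>0$ such that, for $\tau\le\tau_0$,
\begin{equation}\label{eq:main}
\sup_{y\in\Y}\max_{(k,n)\in\mathcal I_{K,N}}\Big\|\opi_{k,n}-p_k(t_{k,n})-\sum_{j=1}^{J-1}\tau^je_k^{(j)}(t_{k,n})\Big\|_{\infty,M}\le C\tau^J.
\end{equation}
In case {\rm(i)} one can take $\tau_0=1$.
\end{theorem}

With $J=1$ and $M=0$ this says that the error
\[
E_N=\sup_{y\in\Y}\max_{(k,n)\in\mathcal I_{K,N}}\|\opi_{k,n}-p_k(t_{k,n})\|_\infty
\]
is at most $C\tau$. Case (i) with $b=b^*$ is then \cite[Theorem~2.1]{BALR} without the H\"ormander condition.

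The expansion permits extrapolation, and the weights permit normalization. Write $\opi^{N}$ for the scheme with $N$ steps and put
\[
\pi^{[J]}_{k,n}=\sum_{i=1}^Jc_i\,\opi^{\,iN}_{k,in},\qquad c_i=\prod_{1\le l\le J,\ l\ne i}\frac{i}{i-l}.
\]
For integrable $u$ let $\mathcal N u=u^+/\|u^+\|_{L^1}$, with $\mathcal Nu=0$ if $u^+=0$.

\begin{corollary}\label{cor:normalized}
Under the assumptions of Theorem~\ref{thm:main}, $\|\pi^{[J]}_{k,n}-p_k(t_{k,n})\|_{\infty,M}\le C\tau^J$ uniformly in $k,n,y$. Suppose further that $\sigma$ is bounded, that {\rm(ii)} or {\rm(iii)} holds, and that $\{L(y)/\ell(y)\}$ is bounded in $\Cp$ for some positive $\ell\in L^1(\R^{d'})$. Then, for small $\tau$,
\[
\max_{(k,n)\in\mathcal I_{K,N}}\E\big\|\mathcal N\pi^{[J]}_{k,n}(\cdot,O_{0:k})-\mathcal Np_k(t_{k,n},\cdot,O_{0:k})\big\|_{L^1(\R^d)}\le C\tau^J.
\]
\end{corollary}

\begin{proof}
The $c_i$ are the Lagrange weights at $0$ for the nodes $1/i$. Hence $\sum_ic_i=1$ and $\sum_ic_ii^{-j}=0$ for $1\le j<J$, and the first claim follows from \eqref{eq:main}. Apply it with $L/\ell$ in place of $L$ and $M=d+1$. Both recursions are linear in each likelihood, so
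\[
\|\pi^{[J]}_{k,n}-p_k(t_{k,n})\|_{L^1(\R^d)}\le C\tau^J\ell(y_0)\cdots\ell(y_k).
\]
If $\phi\in\cD$ is a probability density, then $e^{tA^*}\phi$ is a probability solution of the Fokker--Planck equation against which $\|a\|+\|\mu\|$ is integrable over $[0,T]\times\R^d$. Every such solution is the flow of marginals of a solution to the martingale problem \cite[Theorem~2.5]{Trevisan}, which is unique here because the coefficients are locally Lipschitz. Thus $p_k(t)$ is the joint density of $(S_t,O_{0:k})$, and $\|p_k(t)\|_{L^1(\R^d)}$ is the density of $O_{0:k}$. It remains to integrate the inequality $\|\mathcal Nu-\mathcal Np\|_{L^1}\le2\|u-p\|_{L^1}/\|p\|_{L^1}$, valid for nonzero $p\ge0$, against this density.
\end{proof}

The condition on $L$ holds for every nondegenerate Gaussian measurement model with fixed covariance and mean $h\in\Cp$. One takes $\ell(y)=\jb{y}^{-d'-1}$ and uses $\jb{y}\le\sqrt2\jb{y-h(x)}\jb{h(x)}$.

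\subsection{Necessary conditions on the auxiliary drift}
We say that the scheme \emph{blows up} if $\limsup_{N\to\infty}N^{-m}E_N=\infty$ for every $m$. Define
\[
\mathcal H(x)=\spann\{\sigma_i(x),\ \D\sigma_i(x)\sigma_j(x):1\le i,j\le d\}.
\]
Our second main result shows that both the direction and the growth of $v$ have to be restricted.

\begin{theorem}\label{thm:div}\leavevmode
\begin{enumerate}[\rm(a)]
\item Suppose that $v(x_0)\notin\mathcal H(x_0)$ for some $x_0$, and that $L(y_0)$ is everywhere positive for some $y_0$. Then the scheme blows up for some probability density $q_0\in\Cc$.
\item Suppose that $\sigma,\D\mu,\D b\in\Cb$, $L\equiv1$, and $\limsup_{\|x\|\to\infty}\|v(x)\|/\|x\|>0$. Then the scheme blows up for some probability density $q_0$ in the Schwartz space.
\end{enumerate}
\end{theorem}

We say that the noise has \emph{constant range} $H$ if $\ran\sigma(x)=H$ and $\|\sigma(x)^\top\xi\|\ge c\|\xi\|$ for all $x\in\R^d$ and $\xi\in H$. This includes every constant $\sigma$ and every uniformly elliptic $a$. For such noise the two theorems match.

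\begin{corollary}\label{cor:iff}
Let the noise have constant range $H$, let $v\in\Cb$, and let $L(y_0)$ be everywhere positive for some $y_0$. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item $v(x)\in H$ for every $x$.
\item $E_N=O(N^{-1})$ for every probability density $q_0\in\cD$.
\item The scheme does not blow up for any probability density $q_0\in\Cc$.
\end{enumerate}
If also {\rm(i)} and the parabolic H\"ormander condition hold, then the choice $b=\mu$ has these properties if and only if $H=\R^d$.
\end{corollary}

\begin{proof}
Let $\xi_H$ be the orthogonal projection of $\xi$ onto $H$. Under (a),
\[
|\jb{v(z),\xi}|\le C\|\xi_H\|\le C\|\sigma(x)^\top\xi_H\|=C\|\sigma(x)^\top\xi\|,
\]
so Theorem~\ref{thm:main} gives (b). Clearly (b) implies (c). Derivatives of $H$-valued functions are $H$-valued. Hence $\mathcal H(x)=H$, and (c) implies (a) by Theorem~\ref{thm:div}.

For the same reason $b^*+\mu$ is $H$-valued, so for $b=\mu$ condition (a) says that $\mu$ is $H$-valued. Then all vector fields and brackets in the H\"ormander condition are $H$-valued, and that condition forces $H=\R^d$. Conversely, (a) is trivial if $H=\R^d$.
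\end{proof}

\begin{remark}\label{rem:shift}
An inadmissible $b$ can still be used to generate training points if the targets are changed. Let $Z'$ be the Euler step from $Z$ with drift $b$, and replace the target $(G_b\phi)(Z')$ by $(G_{b^*}\phi)(Z'+\tau v(Z))$. Its conditional expectation given $Z=x$ is one step of the scheme with drift $b^*$. Theorem~\ref{thm:main} therefore applies to this variant for every $b$.
\end{remark}

\subsection{An alternative for the Fokker--Planck equation}
When the range of $\sigma$ varies, there is a gap between \eqref{eq:adm} and the necessary condition $v(x)\in\mathcal H(x)$, and we have no explicit characterization of the convergent drifts. Section~\ref{sec:grushin} shows that the necessary condition is not sufficient. For bounded coefficients we can nevertheless exclude a worst-case order such as $\frac12$.

\begin{theorem}\label{thm:alt}
Assume {\rm(i)}, $K=1$ and $L\equiv1$, and let $b\in\Cb$ be arbitrary. Either the scheme blows up for some initial value $q_0\in\Cb$, or \eqref{eq:main} holds for every $q_0\in\Cb$, every $J$, and all sufficiently small $\tau$.
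\end{theorem}

\section{Convergence and divergence proofs}\label{sec:proofs}
We prove stability and consistency of one step in Section~\ref{sec:local}, and combine them in Section~\ref{sec:global}. No bounds on derivatives of $\opi$ are needed. Section~\ref{sec:div} proves Theorems~\ref{thm:div} and~\ref{thm:alt}.

\subsection{Preliminaries for the analysis}
Until the end of Section~\ref{sec:global} we assume $v\in\Cb$ and $\tau\le\tau_0\le1$. In case (ii) we take $\tau_0$ so small that $\tau_0\|b(x)\|\le\jb{x}/4$. There is $C_0$ such that
\begin{equation}\label{eq:drift}
U(x+sb(x))-U(x)\ge s(c\Lambda(x)-C_0),\qquad 0\le s\le\tau_0.
\end{equation}
In case (i) this is trivial, and in case (ii) it follows from $\jb{x+sb(x)}\ge\jb{x}-s\|b(x)\|$. In case (iii) it follows from the convexity of $U$, from \eqref{eq:structure}, and from the boundedness of $v$ and $\nabla U$. This is why no taming is needed: a long Euler step moves to a region where the weight $\rho^{-M}$ is small.

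\subsection{Local estimates}\label{sec:local}

\begin{lemma}\label{lem:stab}
Let $b$ be admissible. There is $M_0\ge0$, equal to $0$ in cases {\rm(i)} and {\rm(ii)}, with the following property. For $M\ge M_0$, with $M=0$ if $\sigma$ is unbounded, there are $C,\tau_0>0$ such that
\[
\|Q_\tau\phi\|_{\infty,M}\le(1+C\tau)\|\phi\|_{\infty,M},\qquad\phi\in\Cp,\ \tau\le\tau_0.
\]
In case {\rm(i)} one can take $\tau_0=1$.
\end{lemma}

\begin{proof}
Fix $x$, and write $\bar x=x+\tau b(x)$, $\Sigma=\sigma(x)$ and $Z=\bar x+\Sigma W_\tau$. We first remove the gradient from $Q_\tau$. By \eqref{eq:adm}, $v(z)$ is orthogonal to $\ker\Sigma^\top$ for every $z$. Hence $v(z)=\Sigma\theta(z)$ with $\theta(z)=\Sigma^+v(z)$, where $\Sigma^+$ is the pseudoinverse. Writing $\theta(z)=\Sigma^\top\xi$, we get $\|\theta(z)\|^2=\jb{v(z),\xi}\le\Theta\|\theta(z)\|$, so $\|\theta\|\le\Theta$. The columns of $\D v$ also lie in $\ran\Sigma$, and therefore
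\[
\Div_w\theta(\bar x+\Sigma w)=\tr(\Sigma^+\D v\,\Sigma)=\tr(\Sigma\Sigma^+\D v)=(\Div v)(\bar x+\Sigma w).
\]
Put $\zeta=\jb{\theta(Z),W_\tau}$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\E[\zeta\phi(Z)]=\tau\E\big[(\jb{v,\nabla\phi}+\phi\Div v)(Z)\big],
\end{equation}
and thus
\begin{equation}\label{eq:weight}
(Q_\tau\phi)(x)=\E\big[\big(1+\zeta+\tau(f-\Div v)(Z)\big)\phi(Z)\big].
\end{equation}
We have $|\zeta|\le\Theta\|W_\tau\|$. Taking $\phi=1$ in \eqref{eq:ibp} also gives $|\E\zeta|\le C\tau$.

Next let $\eta=\exp(M(U(\bar x)-U(Z)))$. If $M=0$ or $U=0$, then $\eta=1$. Otherwise $\sigma$, $\nabla U$ and $\D^2U$ are bounded, so that
\[
|\log\eta|\le CM\|W_\tau\|,\qquad|\log\eta+M\jb{\nabla U(\bar x),\Sigma W_\tau}|\le CM\|W_\tau\|^2.
\]
It follows that $\E\eta\le1+C_M\tau$ and $\E(\eta-1)^2\le C_M\tau$. We decrease $\tau_0$, depending on $M$, so that $\E\eta^2\le4$. The inequality $|1+\zeta|\le1+\zeta+\zeta^2/2$ and the Cauchy--Schwarz inequality yield
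\[
\E[|1+\zeta|\eta]\le\E\eta+\E\zeta+\E[\zeta(\eta-1)]+\tfrac12\E[\zeta^2\eta]\le1+C_M\tau.
\]
Moreover, $|f-\Div v|\le C\Lambda$ and $\Lambda(Z)\le\Lambda(\bar x)(1+\|\Sigma W_\tau\|)^r$, where $r=0$ or $\sigma$ is bounded. Hence $\E[|f-\Div v|(Z)\eta]\le C_1\Lambda(\bar x)$, with $C_1$ independent of $M$. By \eqref{eq:drift},
\[
\delta:=U(\bar x)-U(x)+C_0\tau\ge c\tau\Lambda(x)>0.
\]
Inserting these bounds in \eqref{eq:weight}, we obtain
\[
\rho(x)^M|(Q_\tau\phi)(x)|\le e^{MC_0\tau}e^{-M\delta}\big(1+C_M\tau+C_1\tau\Lambda(\bar x)\big)\|\phi\|_{\infty,M}.
\]
If $r=0$, the lemma follows. In case (iii), $\jb{\bar x}\le\jb{x}+\delta\le\jb{x}e^\delta$, so
\[
1+C_1\tau\Lambda(\bar x)\le1+C_1c^{-1}\delta e^{r\delta}\le e^{(r+C_1/c)\delta}.
\]
The lemma then follows with $M_0=r+C_1/c$.
\end{proof}

The next lemma does not use \eqref{eq:adm}.

\begin{lemma}\label{lem:cons}
There are differential operators $T_j$ with coefficients in $\cM$, where $T_0=I$ and $T_1=A^*$, with the following property. For $J\ge1$ and $M\ge0$, with $M=0$ if $\sigma$ is unbounded, there are $C,m$ such that
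\[
\Big\|Q_\tau\phi-\sum_{j=0}^J\tau^jT_j\phi\Big\|_{\infty,M}\le C\tau^{J+1}\|\phi\|_{\cD,m},\qquad\phi\in\cD.
\]
In case {\rm(i)} the same holds with any norm $\|\cdot\|_{\cD,l}$ on the left.
\end{lemma}

\begin{proof}
Let $Z_s=x+sb(x)+\sigma(x)W_s$, and let $A^x$ be $A_b$ with its coefficients frozen at $x$. For $\psi\in\cD$ we have $\frac{\mathrm d}{\mathrm ds}\E\psi(Z_s)=\E(A^x\psi)(Z_s)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\E\psi(Z_\tau)-\sum_{j=0}^J\frac{\tau^j}{j!}((A^x)^j\psi)(x)=\int_0^\tau\frac{(\tau-s)^J}{J!}\E\big[((A^x)^{J+1}\psi)(Z_s)\big]\dd s.
\end{equation}
We have $Q_\tau\phi(x)=\E\phi(Z_\tau)+\tau\E(F_b\phi)(Z_\tau)$, the operator $F_b$ is continuous on $\cD$, and $A_b+F_b=A^*$. It therefore suffices to bound the left side of \eqref{eq:taylor} by $C\tau^{J+1}\|\psi\|_{\cD,m}\rho(x)^{-M}$. The coefficients of $(A^x)^{J+1}$ are at most $C\rho(x)^q$ for some $q$. Choose $m\ge\max(2J+2,q+M)$.

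If $\sigma$ is bounded, then \eqref{eq:drift} and the Lipschitz continuity of $U$ give $\E\rho(Z_s)^{-m}\le C\rho(x)^{-m}$, and the required bound follows. In case (i) we may also differentiate the right side of \eqref{eq:taylor} in $x$. All derivatives of $b$ and $\sigma$ are then bounded, which gives the last assertion.

If $\sigma$ is unbounded, then (ii) holds and $M=0$. Take a smooth $\chi$ with $0\le\chi\le1$, equal to one on the ball of radius $\frac12$ and supported in the ball of radius $\frac34$. Put $\psi_x(z)=\psi(z)\chi((z-x)/\jb{x})$. On its support $\jb{z}\ge\jb{x}/4$, so its derivatives up to order $m$ are bounded by $C\|\psi\|_{\cD,m}\rho(x)^{-m}$. Hence the required bound holds with $\psi_x$ on the left side of \eqref{eq:taylor}. The functions $\psi$ and $\psi_x$ agree near $x$, and
\[
|\E(\psi-\psi_x)(Z_\tau)|\le\|\psi\|_\infty\mathbb P\big(\|\sigma(x)W_\tau\|\ge\jb{x}/4\big)\le\|\psi\|_\infty\mathbb P(\|W_\tau\|\ge c)\le C\tau^{J+1}\|\psi\|_\infty.\qedhere
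\]
\end{proof}

\subsection{Global convergence}\label{sec:global}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $e^{(0)}_k=p_k$. For $j\ge1$ define $e_k^{(j)}$ recursively by
\begin{equation}\label{eq:correctors}
\begin{gathered}
(\partial_t-A^*)e_k^{(j)}=\sum_{i=2}^{j+1}\Big(T_i-\frac{\partial_t^i}{i!}\Big)e_k^{(j+1-i)}\quad\text{on }[t_k,t_{k+1}],\quad k<K,\\
e_0^{(j)}(0)=0,\qquad e_k^{(j)}(t_k)=L(y_k)e_{k-1}^{(j)}(t_k),\quad 1\le k\le K.
\end{gathered}
\end{equation}
By Proposition~\ref{prop:reg} and induction, these functions exist and are bounded in $C^\infty([t_k,t_{k+1}];\cD)$ uniformly in $y$. Let $w_k=\sum_{j=0}^{J-1}\tau^je_k^{(j)}$ and consider the defect
\[
\Delta_{k,n}=Q_\tau w_k(t_{k,n})-w_k(t_{k,n+1}).
\]
Expand the first term by Lemma~\ref{lem:cons} and the second by Taylor's formula in time. The terms of order $\tau^0$ cancel. For $0\le j<J$ the coefficient of $\tau^{j+1}$ is
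\[
\sum_{i=1}^{j+1}\Big(T_i-\frac{\partial_t^i}{i!}\Big)e_k^{(j+1-i)}(t_{k,n}),
\]
which vanishes by \eqref{eq:filter} and \eqref{eq:correctors}. Thus $\Delta_{k,n}=O(\tau^{J+1})$, uniformly in $n$ and $y$, in every norm allowed in Lemma~\ref{lem:cons}.

The error $\varepsilon_{k,n}=\opi_{k,n}-w_k(t_{k,n})$ satisfies
\begin{equation}\label{eq:error}
\varepsilon_{0,0}=0,\qquad\varepsilon_{k,n+1}=Q_\tau\varepsilon_{k,n}+\Delta_{k,n},\qquad\varepsilon_{k,0}=L(y_k)\varepsilon_{k-1,N}.
\end{equation}
Choose $\nu\ge0$ with $|L(y)|\le C\rho^\nu$, taking $\nu=0$ if $\sigma$ is unbounded, and put $M_k=\max(M,M_0)+(K-k)\nu$. Lemma~\ref{lem:stab} and $N\tau\le T$ give
\[
\|\varepsilon_{k,n}\|_{\infty,M_k}\le e^{CT}\big(\|\varepsilon_{k,0}\|_{\infty,M_k}+C\tau^J\big),\qquad\|\varepsilon_{k,0}\|_{\infty,M_k}\le C\|\varepsilon_{k-1,N}\|_{\infty,M_{k-1}}.
\]
Induction over $k=0,\dots,K$ proves \eqref{eq:main}.
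\end{proof}

\subsection{Divergence}\label{sec:div}
Let $\Phi_j(x)=x+\tau b(x)+\sigma(x)(W_{j\tau}-W_{(j-1)\tau})$ and $\Phi_j^*\psi=\psi\circ\Phi_j$. Put $Z_0=x$, $Z_j=\Phi_j(Z_{j-1})$, and $\Gamma_j=\D\Phi_n(Z_{n-1})\cdots\D\Phi_{j+1}(Z_j)$, with $\Gamma_n=I$. Polynomial growth justifies differentiation under the expectation, so $Q_\tau^n\phi=\E[\Phi_1^*G_b\cdots\Phi_n^*G_b\phi]$. By the chain and product rules,
\begin{equation}\label{eq:chain}
(Q_\tau^n\phi)(x)=\tau^n\E\big[\D^n\phi(Z_n)[\Gamma_1v(Z_1),\dots,\Gamma_nv(Z_n)]\big]+\sum\tau^l\,\E[\Pi\,\partial^\alpha\phi(Z_n)].
\end{equation}
The number of terms in the sum depends only on $n$ and $d$. In each term, $l$ counts the factors $G_b$ from which $\tau\jb{v,\nabla}$ is taken, so $|\alpha|\le l\le n$, and $|\alpha|<n$. The coefficient $\Pi$ is a product of $l$ entries of $v$ or its derivatives, of factors $1+\tau f$ or their derivatives, and of entries of derivatives of positive order of the $\Phi_j$. All are evaluated at the points $Z_j$. In particular, $\phi\mapsto(Q_\tau^n\phi)(x)$ is continuous on $\Cb$.

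Call $\phi$ \emph{moderate} if $\max_{n\le N}\|Q_\tau^n\phi\|_\infty=O(N^m)$ as $N\to\infty$, for some $m$. The moderate functions form a linear space.

\begin{lemma}\label{lem:baire}
Let $\mathcal E$ be $\Cb$, the Schwartz space, or the space of smooth functions supported in a given closed ball. If every element of $\mathcal E$ is moderate, then there are $m$ and a continuous seminorm $|\cdot|_{\mathcal E}$ such that
\begin{equation}\label{eq:weakstab}
\|Q_\tau^n\phi\|_\infty\le N^m|\phi|_{\mathcal E},\qquad\phi\in\mathcal E,\ N\ge m,\ n\le N.
\end{equation}
\end{lemma}

\begin{proof}
For $m\in\mathbb N$ consider the set of $\phi$ with $|(Q_\tau^n\phi)(x)|\le N^m$ for all $x$, $N\ge m$ and $n\le N$. These sets are closed, convex and symmetric, and they cover the Fr\'echet space $\mathcal E$. By Baire's theorem one of them is a neighborhood of zero. Take its gauge as the seminorm.
\end{proof}

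Both $\Cc$ and the Schwartz space are spanned by their nonnegative elements. Indeed, $|\phi|$ is dominated by $\sum_{z\in\mathbb Z^d}(\sup_{z+[0,1]^d}|\phi|)\chi(\cdot-z)$, where $0\le\chi\in\Cc$ equals one on $[0,1]^d$, and this sum belongs to the same space as $\phi$.

\begin{proof}[Proof of Theorem~\ref{thm:div}]
It suffices to disprove \eqref{eq:weakstab}, for functions supported in the closed unit ball about $x_0$ in part (a), and for Schwartz functions in part (b). There is then a nonnegative $\phi$ in $\Cc$, or in the Schwartz space, that is not moderate. We take $q_0$ proportional to $\phi/L(y_0)$. The exact solution is bounded by Proposition~\ref{prop:reg}, so the scheme blows up.

By taking real and imaginary parts, we may test \eqref{eq:weakstab} on complex functions. Let $\chi$ be smooth, supported in the unit ball, with $\chi(0)=1$. For a point $z$, a unit vector $\xi$ and $\lambda\ge1$, put
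\[
\phi=\chi(\cdot-z)\,e^{\ii\lambda\jb{\xi,\cdot-z}}.
\]
Then $\partial^\alpha\phi=O(\lambda^{|\alpha|})$ and $\D^n\phi=(\ii\lambda)^n\xi^{\otimes n}\phi+O(\lambda^{n-1})$. We keep $n$ fixed and let $N\to\infty$. For random variables, $O$ and $o$ are understood in every $L^p(\Omega)$, $p<\infty$.

(a) Choose $\xi\perp\mathcal H(x_0)$ with $\jb{\xi,v(x_0)}\ne0$, and take $x=z=x_0$ and $\lambda=\tau^{-5/4}$. We have $\Pi=O(1)$, $\Gamma_j=I+o(1)$, and $Z_j=x_0+\sigma(x_0)W_{j\tau}+O(\tau)$. By the choice of $\xi$,
\[
\jb{\xi,\sigma_i(Z_j)}=\big\langle\xi,\sigma_i(x_0)+\D\sigma_i(x_0)\sigma(x_0)W_{j\tau}\big\rangle+O(\tau)=O(\tau).
\]
Summing the Euler increments gives $\jb{\xi,Z_n-x_0}=n\tau\jb{\xi,b(x_0)}+O(\tau^{3/2})$. Since $\lambda\tau^{3/2}\to0$, it follows that $\phi(Z_n)=e^{\ii\lambda n\tau\jb{\xi,b(x_0)}}+o(1)$. The sum in \eqref{eq:chain} is $O((\tau\lambda)^{n-1})$, and $\tau\lambda=\tau^{-1/4}\to\infty$. Hence
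\[
|(Q_\tau^n\phi)(x_0)|=\tau^{-n/4}\big(|\jb{\xi,v(x_0)}|^n+o(1)\big).
\]
On the other hand, $|\phi|_{\mathcal E}\le C\lambda^q$ for some $q$ independent of $n$. This contradicts \eqref{eq:weakstab} when $n>4m+5q$.

(b) Choose $x=x_N$ such that $R=\|v(x)\|\ge\max(c\|x\|,N^2)$. Let $\xi=v(x)/R$ and $\lambda=\tau^{-1/4}$, and let $z$ be the value of $Z_n$ for $W=0$. Since $b$ and $v$ are Lipschitz and $\sigma$ is bounded,
\[
Z_j-x=O(\tau R+\tau^{1/2}),\qquad v(Z_j)=R(\xi+o(1)),\qquad Z_n-z=O(\tau^{1/2}).
\]
Thus $\phi(Z_n)=1+o(1)$. Since $f,\sigma,\D b,\D v\in\Cb$, we also have $\Gamma_j=I+o(1)$ and $\Pi=O(R^l)$. Now $\tau R\ge cR^{1/2}\to\infty$, so the sum in \eqref{eq:chain} is $O((\tau R)^n\lambda^{n-1})$. Hence
\[
|(Q_\tau^n\phi)(x)|=(\tau R\lambda)^n(1+o(1))\ge cR^{n/2}
\]
for large $N$. Since $\|z\|+\lambda+N\le CR$, the right side of \eqref{eq:weakstab} is at most $CR^q$, with $q$ independent of $n$. This is a contradiction when $n>2q$.
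\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
Suppose that the scheme does not blow up for any $q_0\in\Cb$. The exact solutions are bounded, so every element of $\Cb$ is moderate. Lemma~\ref{lem:baire} gives $m,l$ with $\|Q_\tau^n\phi\|_\infty\le CN^m\|\phi\|_{\cD,l}$ for $N\ge m$ and $n\le N$.

Given $J$, construct $w_0$ as in Section~\ref{sec:global}, with $J+m$ in place of $J$. This construction does not use \eqref{eq:adm}. By the last assertion of Lemma~\ref{lem:cons}, $\|\Delta_{0,n}\|_{\cD,l}\le C\tau^{J+m+1}$. From \eqref{eq:error},
\[
\|\varepsilon_{0,n}\|_\infty\le\sum_{j<n}\|Q_\tau^{n-1-j}\Delta_{0,j}\|_\infty\le CN^{m+1}\tau^{J+m+1}\le C\tau^J.
\]
The terms of $w_0$ with index $j\ge J$ are also $O(\tau^J)$, which proves \eqref{eq:main}.
\end{proof}

\section{Examples}\label{sec:examples}
We apply the results to models from \cite{BALR,BR}, and then give two counterexamples.

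\subsection{Benchmark models}
The tanh processes of \cite{BALR} satisfy (i). If their constant diffusion matrix is invertible, then every $b\in\Cb$ gives order one. This includes $b=\mu$ and any drift in $\Cb$ chosen to explore the tails. In contrast, let $\mu(x)=(\tanh x_2,0)$ and $\sigma=\operatorname{diag}(0,1)$. This kinetic model satisfies all the assumptions on the coefficients in \cite{BALR}. By Corollary~\ref{cor:iff}, the scheme with $b=\mu$ blows up for some smooth initial density.

Next let $\sigma$ be constant, let $\mu$ and $b$ be affine, and let $L\equiv1$. By Theorems~\ref{thm:main} and~\ref{thm:div}, the scheme converges for all Schwartz densities if and only if $b+\mu$ is a constant vector in $\ran\sigma$. This rules out $b=\mu$ for the Ornstein--Uhlenbeck process. We do not claim divergence for Gaussian $q_0$ in this case.

With additive noise, the bistable drift $\mu(x)=\frac25(5x-x^3)$ satisfies (iii) with $r=2$. The Lorenz-96 drift $\mu_i(x)=(x_{i+1}-x_{i-2})x_{i-1}-x_i+F$ satisfies (iii) with $r=1$, because $\jb{x,\mu(x)}=-\|x\|^2+F\sum_ix_i$. For Gaussian $q_0$, linear Gaussian measurements and $b=b^*=-\mu$, Theorem~\ref{thm:main} and Corollary~\ref{cor:normalized} apply to both models.

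The bistable experiment in \cite{BALR} uses $\sigma=1$ and $b=\mu$ instead. For $x_\tau=(5+5/(2\tau))^{1/2}$ we have $x_\tau+\tau\mu(x_\tau)=0$. Hence
\[
\opi_{0,1}(x_\tau)=\E\big[G_\mu(q_0L(y_0))(W_\tau)\big]\to q_0(0)L(y_0,0)>0,
\]
while $p_0(\tau,x_\tau)\to0$ by Proposition~\ref{prop:reg}. So $E_N$ does not tend to zero for the data of that experiment. This does not contradict the errors reported there, which are measured on a bounded interval at the observation times.

\subsection{Exponential divergence at an observation time}\label{sec:grushin}
The proof of Theorem~\ref{thm:div} detects growth in the first steps after an observation. In the next example the error is large at the end of the prediction interval. Let $d=2$, $K=1$, $L\equiv1$, and
\[
\sigma(x)=\operatorname{diag}(1,\sin x_1),\qquad b=\mu=(0,\beta).
\]
The coefficients belong to $\Cb$, and $[\sigma_1,\sigma_2]=\D\sigma_2\,\sigma_1=(0,\cos x_1)$. Thus the H\"ormander condition holds and $\mathcal H(x)=\R^2$ everywhere.

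\begin{proposition}
If $1<\gamma<2|\beta|$, there is a Schwartz probability density $q_0$ such that
\[
\limsup_{N\to\infty}\gamma^{-N}|\opi_{0,N}(0)|=\infty.
\]
\end{proposition}

\begin{proof}
Here $G_b=I-2\beta\tau\partial_2$. Let $g(x_1)=e^{-x_1^2/2}$ and $s=\tau\lambda$, and let $W^1$ be the first component of $W$. Integrating out the second component shows that the value of $Q_\tau^N(g(x_1)e^{\ii\lambda x_2})$ at the origin is
\[
\kappa_N(\lambda)=(1-2\ii\beta s)^Ne^{\ii N\beta s}\,\E\Big[g(W^1_T)\exp\Big(-\frac{\tau\lambda^2}2\sum_{j=1}^{N-1}\sin^2W^1_{j\tau}\Big)\Big].
\]
If $\tau\lambda^2\ge1$, the expectation is at least
\[
\E\exp\Big(-\frac{\tau\lambda^2}2\sum_{j=1}^N(W^1_{j\tau})^2\Big)=\det(I+s^2\Xi)^{-1/2},\qquad\Xi=(\min(i,j))_{i,j=1}^N.
\]
We have $\det\Xi=1$. The matrix $\Xi^{-1}$ represents the quadratic form $\sum_j(z_j-z_{j-1})^2$ with $z_0=0$, so $\Xi^{-1}\le4I$. Hence $\det(I+s^2\Xi)\le(4+s^2)^N$, and
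\[
|\kappa_N(\lambda)|\ge\Big(\frac{1+4\beta^2s^2}{4+s^2}\Big)^{N/2}.
\]
Choose $\gamma_1\in(\gamma,2|\beta|)$ and $s_0>0$ such that the right side is at least $\gamma_1^N$ for $s\ge s_0$. The argument of $\kappa_N$ is $N(\beta s-\arctan2\beta s)$, whose derivative in $\lambda$ is at most $|\beta|T$ in modulus. Take a smooth probability density $\chi$ supported in $[0,1/(|\beta|T)]$, and put $\psi_N(x_2)=\int\chi(\lambda-s_0/\tau)e^{\ii\lambda x_2}\dd\lambda$. For large $N$,
\[
|Q_\tau^N(g\otimes\psi_N)(0)|\ge\gamma_1^N\cos1,
\]
while each Schwartz seminorm of $\psi_N$ grows polynomially in $N$. The functionals $\psi\mapsto\gamma^{-N}Q_\tau^N(g\otimes\psi)(0)$ are therefore not equicontinuous. By the Banach--Steinhaus theorem they are unbounded at some Schwartz function, and hence at a nonnegative one, $\psi$. Take $q_0$ proportional to $g\otimes\psi$.
\end{proof}

\subsection{A diffusion coefficient of linear growth}
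It is noted in \cite[Section~2.2]{BALR} that the customary assumption would be linear growth with bounded derivatives. Condition (ii) adds a bound on $\D^2a$. We show that this bound cannot simply be dropped from Theorem~\ref{thm:main}, even for $b=b^*$.

\begin{proposition}
Let $d=3$, $\mu=0$, $L\equiv1$ and $b=b^*$. There are $\sigma$ with $\D\sigma\in\Cb$ and a stationary probability density $q_0\in\Cc$ such that $\|\opi_{0,3}\|_\infty=\infty$ for all sufficiently small $\tau$.
\end{proposition}

\begin{proof}
Let $u_0=(0,0,1)$, $u_1=(1,0,1)$ and $u_2=(1,1,1)$, and let $B_j$ be the open ball of radius $\frac14$ about $u_j$. Take $\chi_j\in\Cc(B_j)$ equal to one within distance $\frac18$ of $u_j$. Put $V_0=(\chi_0,0,0)$, $V_1=(0,\chi_1,0)$, $V_2(u)=\chi_2(u)u$, and $\omega(s)=1-\cos s$. Let $\sigma_2=\sigma_3=0$ and
\[
\sigma_1(x)=\sum_{R\in\{4,8,16,\dots\}}\Big(RV_0(x/R)+(R+\omega(x_2))V_1(x/R)+(R+\omega(x_3-R))V_2(x/R)\Big).
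\]
The balls $RB_j$ are disjoint and $\D\sigma\in\Cb$. Let $q_0$ be a smooth density supported in the unit ball and positive on the closed ball of radius $\frac12$. Since $\sigma$ vanishes near its support, $q_0$ is stationary and $fq_0=0$.

Both $\sigma_1$ and $b^*=\sigma_1\Div\sigma_1+\D\sigma_1\,\sigma_1$ are parallel to the first coordinate axis on $RB_0$, to the second on $RB_1$, and to $x$ on $RB_2$. In $f=\frac12\sum\partial_i\partial_ja_{ij}$, the only terms that are not uniformly bounded are those containing $\omega''$. Thus $f=O(1)$ on $RB_0$, and
\begin{equation}\label{eq:ripple}
f(x)=R\chi_j(x/R)^2+O(1)\quad\text{on }RB_1\cap\{x_2=0\}\ (j=1)\text{ and on }RB_2\cap\{x_3=R\}\ (j=2).
\end{equation}

Start the Euler chain at $Ru_0$, and let $w_1,w_2,w_3$ be the increments of $W^1$. Then
\[
\opi_{0,3}(Ru_0)=\E\big[(1+\tau f(Z_1))(1+\tau f(Z_2))q_0(Z_3)\big].
\]
We have $Z_1=R(w_1,0,1)$, and $Z_2$ lies in the plane $\{x_3=R\}$. The point $Z_3$ can leave this plane only if $Z_2\in RB_2$. By \eqref{eq:ripple}, the integrand is therefore nonnegative for $\tau$ below a threshold independent of $R$.

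Consider the event
\[
|w_1-1|<\tfrac1{20},\qquad|w_2-1|<\tfrac1{20},\qquad|1+4\tau+w_3|<\tfrac1{4R}.
\]
Its probability is at least $c_\tau/R$, where $c_\tau>0$ depends only on $\tau$. On this event $b^*(Z_1)=0$, $Z_2=R(w_1,w_2,1)$, $\sigma_1(Z_2)=Z_2$ and $b^*(Z_2)=4Z_2$. Hence $Z_3=(1+4\tau+w_3)Z_2$ has norm at most $\frac12$. For large $R$, \eqref{eq:ripple} shows that the integrand is at least $c\tau^2R^2$ there. Thus $\opi_{0,3}(Ru_0)\ge c\,c_\tau\tau^2R$, which tends to infinity with $R$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BAL} K.~B{\aa}gmark, A.~Andersson, and S.~Larsson. Nonlinear filtering based on density approximation and deep BSDE prediction. \emph{arXiv:2508.10630}, 2025.

\bibitem{BALR} K.~B{\aa}gmark, A.~Andersson, S.~Larsson, and F.~Rydin. A convergent scheme for the Bayesian filtering problem based on the Fokker--Planck equation and deep splitting. \emph{arXiv:2409.14585}, 2024.

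\bibitem{BR} K.~B{\aa}gmark and F.~Rydin. High-dimensional Bayesian filtering through deep density approximation. \emph{arXiv:2511.07261}, 2025.

\bibitem{Beck} C.~Beck, S.~Becker, P.~Cheridito, A.~Jentzen, and A.~Neufeld. Deep splitting method for parabolic PDEs. \emph{SIAM J. Sci. Comput.}, 43:A3135--A3154, 2021.

\bibitem{FTW} A.~Fahim, N.~Touzi, and X.~Warin. A probabilistic numerical method for fully nonlinear parabolic PDEs. \emph{Ann. Appl. Probab.}, 21:1322--1364, 2011.

\bibitem{FK} R.~Frey and V.~K\"ock. Convergence analysis of the deep splitting scheme: the case of partial integro-differential equations and the associated forward backward SDEs with jumps. \emph{SIAM J. Sci. Comput.}, 47:A527--A552, 2025.

\bibitem{GPW} M.~Germain, H.~Pham, and X.~Warin. Approximation error analysis of some deep backward schemes for nonlinear PDEs. \emph{SIAM J. Sci. Comput.}, 44:A28--A56, 2022.

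\bibitem{HJK} M.~Hutzenthaler, A.~Jentzen, and P.~E. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. \emph{Proc. R. Soc. A}, 467:1563--1576, 2011.

\bibitem{Kikuchi} T.~Kikuchi. Deep splitting for the filtering equations of regime-switching diffusions, with an application to power system state estimation under hidden line outages. \emph{arXiv:2612.29795}, 2026.

\bibitem{Krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, New York, 1980.

\bibitem{LR} P.~D. Lax and R.~D. Richtmyer. Survey of the stability of linear finite difference equations. \emph{Comm. Pure Appl. Math.}, 9:267--293, 1956.

\bibitem{MSS} G.~N. Milstein, J.~G.~M. Schoenmakers, and V.~Spokoiny. Transition density estimation for stochastic differential equations via forward-reverse representations. \emph{Bernoulli}, 10:281--312, 2004.

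\bibitem{NSW} A.~Neufeld, P.~Schmocker, and S.~Wu. Full error analysis of the random deep splitting method for nonlinear parabolic PDEs and PIDEs. \emph{arXiv:2405.05192}, 2024.

\bibitem{Strang} G.~Strang. Accurate partial difference methods II. Non-linear problems. \emph{Numer. Math.}, 6:37--46, 1964.

\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, Berlin, 1979.

\bibitem{TT} D.~Talay and L.~Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. \emph{Stochastic Anal. Appl.}, 8:483--509, 1990.

\bibitem{Trevisan} D.~Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.}, 21, paper no.~22, 2016.

\end{thebibliography}

\end{document}
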